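# The Price of the Shapley Axioms: When Sample Reuse Is Compatible with Fair Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value (SV) is used for data valuation because it satisfies four fairness axioms, but data owners are paid according to an estimate of it. Estimators that reuse samples need about $N/\varepsilon^2$ utility evaluations, against $N^2/\varepsilon^2$ for permutation sampling. They also pay useless data points and treat identical points differently. In this note, we determine how many evaluations it takes for the axioms to hold exactly on every run.

Linearity and the dummy axiom together cost $\Theta(N^2/\varepsilon^2)$, so permutation sampling is optimal among estimators with these properties. The same barrier holds, up to a logarithm, for adaptive nonlinear estimators that pay each point according to its own marginal contributions. Without linearity, we obtain exact dummy payoffs and efficiency at essentially no extra cost. Symmetry has an intermediate price of $\widetilde\Theta(N^{3/2}/\varepsilon+N/\varepsilon^2)$ at per-point error $\varepsilon/\sqrt N$. For per-point error, these results settle fifteen of the sixteen sets of axioms, and all sixteen when $\varepsilon\le N^{-1/2}$.

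## 1 Introduction

Data valuation divides the utility of a trained model among the training points. The usual rule is the Shapley value (Ghorbani and Zou, 2019; Jia et al., 2019), and the argument for it is axiomatic. No other rule satisfies the dummy, symmetry, linearity and efficiency axioms.

The exact SV takes exponentially many utility evaluations, so it has to be estimated. Permutation sampling (Castro et al., 2009) reaches $\ell_2$-error $\varepsilon$ with $O(N^2/\varepsilon^2)$ evaluations. The Group Testing-based estimator of Jia et al. (2019) saves almost a factor of $N$. Wang and Jia (2023) sharpen that estimator by adding an artificial dummy player whose value is known to be zero. They attribute the saving to *sample reuse*: an evaluation serves only two points in permutation sampling, but many in group testing. Later work has pursued reuse further (Kolpaczki et al., 2024; Li and Yu, 2024; Musco and Witter, 2025; Chen et al., 2025). The best general guarantee we know is $O(N\varepsilon^{-2}\log(1/\delta))$ evaluations for failure probability $\delta$ (Li et al., 2026).

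This progress gives something up. Every run of permutation sampling satisfies three of the four axioms. In the estimator of Wang and Jia (2023), the artificial dummy has value zero, but a real dummy receives sampling noise. To our knowledge, no estimator with a subquadratic guarantee for all bounded utilities satisfies the dummy axiom or symmetry on every run.

Two earlier works are closest to this issue. Zhou et al. (2023) observe that estimation can break fairness, and study approximate versions of the axioms that hold with high probability. Uribarri and Matakos (2026) prove lower bounds for computing the SV exactly when the interaction order is bounded. We allow approximate values and require exact axioms.

In this note, we show that the loss of fairness is unavoidable for linear estimators. No choice of coalitions or weights that respects the dummy axiom improves on permutation sampling by more than a constant factor in the worst case. We then give nonlinear estimators that combine sample reuse with exact dummy payoffs or exact symmetry, together with matching lower bounds for per-point error. Theorem 3 collects the results and states the gaps that remain.

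## 2 Background

In this section, we fix notation and define what it means for an estimator to satisfy an axiom.

**Utility Functions.** Let $\mathcal I=\{1,\dots,N\}$ index the data points. Let $\mathcal G$ be the set of functions $U:2^{\mathcal I}\to[0,1]$ with $U(\emptyset)=0$. For $R\not\ni i$, we call the pair $(R,R\cup i)$ an *$i$-edge*. The marginal contribution along it is $\partial_iU(R)=U(R\cup i)-U(R)$.

**The Shapley Value.** The SV (Shapley, 1953) is
$$\phi_i(U)=\frac1N\sum_{R\subseteq\mathcal I\setminus i}\binom{N-1}{|R|}^{-1}\partial_iU(R).$$
It is characterized by the following axioms for a payoff rule $\psi$.

- **Dum.** If $\partial_iU$ is identically equal to $c$, then $\psi_i(U)=c$.
- **Sym.** If $U(R\cup i)=U(R\cup j)$ for all $R\subseteq\mathcal I\setminus\{i,j\}$, then $\psi_i(U)=\psi_j(U)$.
- **Lin.** $\psi(aU+bV)=a\psi(U)+b\psi(V)$ whenever all three functions lie in $\mathcal G$.
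- **Eff.** $\sum_i\psi_i(U)=U(\mathcal I)$.

**Estimators.** An estimator with budget $T$ draws a random seed, evaluates $U$ on at most $T$ adaptively chosen sets, and outputs $\widehat\phi(U)\in\mathbb R^N$. It may be biased. We assume that no set is evaluated twice, and we regard $\emptyset$ as evaluated for free.

**Definition 1.** An estimator *satisfies an axiom* if, for every seed, the map $U\mapsto\widehat\phi(U)$ satisfies it on $\mathcal G$. It is *$\ell_2$-accurate* if $\Pr[\|\widehat\phi-\phi\|_2\le\varepsilon]\ge0.9$ for every $U\in\mathcal G$. It is *pointwise accurate* if $\Pr[\|\widehat\phi-\phi\|_\infty\le\eta]\ge0.9$ for every $U\in\mathcal G$, where $\eta:=\varepsilon/\sqrt N$.

Pointwise accuracy implies $\ell_2$-accuracy, and it is what the analysis of Wang and Jia (2023) establishes. Throughout, $N$ is sufficiently large and $2^{-c_0N}\le\varepsilon\le c_0$ for a small absolute constant $c_0$. A tilde on $O$ or $\Theta$ hides powers of $\log N$.

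**The Baseline Sample Reuse Estimator.** For $|S|=k\in\{1,\dots,N-1\}$, put
$$z_S=\frac{\mathbf 1_S}{k}-\frac{\mathbf 1_{\mathcal I\setminus S}}{N-k}.$$
Let $\mathbb E_k$ denote the average over sets of size $k$, and let $\Pi$ be the orthogonal projection onto vectors with sum zero. Let $q$ be the distribution that draws a size $k$ with probability $q_k\propto(k(N-k))^{-1/2}$, and then a uniform set of that size. Let $\nu$ return $\mathcal I$ with probability $1/2$ and a sample from $q$ otherwise.

The following facts are standard, and $q$ is the distribution used by Li et al. (2026). Appendix A.1 gives a proof.

**Lemma 2.** *For every real set function $f$ with $f(\emptyset)=0$ and every $\theta\in\mathbb R^N$,*
$$\phi(f)=\frac{f(\mathcal I)}N\mathbf 1+\sum_{k=1}^{N-1}\mathbb E_k[f(S)z_S],\qquad \mathbb E_k[\langle\theta,\mathbf 1_S\rangle z_S]=\frac{\Pi\theta}{N-1},\tag{1}$$
$$\|\phi(f)\|_2^2\le40\,\mathbb E_\nu[f(S)^2].\tag{2}$$
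*The baseline estimator, which averages $U(\mathcal I)\mathbf 1/N+U(S)z_S/q_{|S|}$ over independent $S\sim q$, satisfies Lin and Eff. With probability $0.99$, it has $\ell_2$-error at most $\varepsilon$ after $O(N/\varepsilon^2)$ evaluations. For any $\rho\le N^{-1/2}$, with probability $0.99$, it has $\ell_\infty$-error at most $\rho$ after $O(\rho^{-2}\log N)$ evaluations.*

We write $\mathcal M=\{k:N/3\le k\le2N/3\}$ and $\kappa=|\mathcal M|/(N-1)\in[1/4,1/2]$.

## 3 Sample Complexity of Each Set of Axioms

**Theorem 3.** *The smallest budget of an accurate estimator that satisfies a given set of axioms is as follows.*

| Axioms | Pointwise accuracy | $\ell_2$-accuracy |
|---|---|---|
| Any subset of {Lin, Eff} | $\widetilde\Theta(N/\varepsilon^2)$ | $\Theta(N/\varepsilon^2)$ |
| {Dum}, {Dum, Eff} | $\widetilde\Theta(N/\varepsilon^2)$ | $\widetilde\Theta(N/\varepsilon^2)$ |
| {Sym}, {Sym, Eff}, {Sym, Dum} | $\widetilde\Theta(N^{3/2}/\varepsilon+N/\varepsilon^2)$ | $\Omega(N^{1.18}+N/\varepsilon^2)$ |
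| {Sym, Dum, Eff} | $\Omega(N^{3/2}/\varepsilon+N/\varepsilon^2)$ and $\widetilde O(N^2+N/\varepsilon^2)$ | $\Omega(N^{1.18}+N/\varepsilon^2)$ |
| {Lin, Dum}, {Lin, Dum, Eff} | $\widetilde\Theta(N^2/\varepsilon^2)$ | $\Theta(N^2/\varepsilon^2)$ |
| Any superset of {Lin, Sym} | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ |

*Every pointwise upper bound also holds for $\ell_2$-accuracy.*

The first row is the benchmark, and we claim no novelty for it. It follows from Lemma 2 and Theorem 6(a). The other rows follow from Theorems 5–7 and 9–11.

Two gaps remain: the fourth row, and the $\ell_2$ entry of the third row. Both close when $\varepsilon\le N^{-1/2}$. In this regime $\eta\le1/N$, which is the accuracy needed to resolve an average payoff. There the three axioms Sym, Dum and Eff together cost only logarithmic factors, while Lin and Dum together cost a factor of $N$.

## 4 Optimality of Permutation Sampling

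Fix the seed of an estimator that satisfies Lin. Let $e_S$ be the utility function equal to $1$ at $S$ and $0$ elsewhere. Then
$$\widehat\phi(U)=\sum_{S\neq\emptyset}U(S)\,\widehat\phi(e_S).\tag{3}$$
Every set with $\widehat\phi(e_S)\ne0$ must be evaluated, since changing its utility changes the output. Hence (3) has at most $T$ nonzero coefficient vectors.

The dummy axiom forces the payoff of $i$ to use only $i$-edges whose two ends were both evaluated. This still seems to leave room for reuse, because $T$ sets arranged in a subcube span $\frac12T\log_2T$ edges. The next lemma shows that the extra edges collapse when a random subset of the points is ignored.

For a family $Q$ of sets and $A\subseteq\mathcal I$, let $Q|_A=\{S\cap A:S\in Q\}$. For $i\in A$, let $m_i(A)$ count the $i$-edges with both ends in $Q|_A$. Put $M(A)=\sum_{i\in A}m_i(A)$.

**Lemma 4.** *Let $1\le|Q|\le T+1$. Draw $p$ uniformly from $[1/2,1]$, and include each point in $A$ independently with probability $p$. Then $\mathbb E[M(A)]\le2T$.*

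*Proof.* Let $n(A)$ be the size of $Q|_A$. Deleting a coordinate $i\in A$ merges exactly the two ends of each $i$-edge. Thus $n(A)-n(A\setminus i)=m_i(A)$, and
$$\frac{d}{dp}\mathbb E_p[n(A)]=\sum_i\mathbb E_p[n(A\cup i)-n(A\setminus i)]=\frac1p\,\mathbb E_p[M(A)].$$
Since $1\le n(A)\le T+1$, integration gives $\int_{1/2}^1\mathbb E_p[M(A)]\,dp\le T$. ∎

Counting the edges of a random projection is an idea from Haussler's (1995) packing bound. The first step of the next proof is Weber's (1988) representation of linear rules that satisfy the dummy axiom.

**Theorem 5.** *Every $\ell_2$-accurate estimator that satisfies Lin and Dum has budget $\Omega(N^2/\varepsilon^2)$. Permutation sampling satisfies Lin, Dum and Eff. It is $\ell_2$-accurate with budget $O(N^2/\varepsilon^2)$ and pointwise accurate with budget $O(N^2\varepsilon^{-2}\log N)$.*

*Proof.* One permutation costs $N$ evaluations and gives an unbiased estimate in $[-1,1]^N$ that satisfies the three axioms. The upper bounds follow from the inequalities of Chebyshev and Hoeffding.

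For the lower bound we may assume $T\le N^2/\varepsilon^2\le2^{3c_0N}$. Fix a seed, and let $Q$ consist of $\emptyset$ and the sets with nonzero coefficient in (3).

For $\emptyset\ne R\not\ni i$, applying Dum to $e_R+e_{R\cup i}$ gives $\widehat\phi_i(e_R)=-\widehat\phi_i(e_{R\cup i})$. Therefore
$$\widehat\phi_i(U)=\sum_{R\not\ni i}w_i(R)\,\partial_iU(R),$$
where $w_i(R)\neq0$ only if $R$ and $R\cup i$ both lie in $Q$. Applying Dum to $U(S)=\mathbb 1[i\in S]$ gives $\sum_Rw_i(R)=1$.

Draw $A$ as in Lemma 4, and put $a=|A|$. By the inequalities of Markov and Hoeffding, with probability at least $2/3$,
$$M(A)\le8T\quad\text{and}\quad a\ge N/3.\tag{4}$$
Fix such an $A$. Let $U(S)=g(S\cap A)$, where $g(\emptyset)=0$ and the other values of $g$ are independent fair bits.

The points outside $A$ contribute nothing, so they do not affect the other Shapley values (Wang and Jia, 2023, Theorem 5). For $i\in A$ we therefore have
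$$\widehat\phi_i-\phi_i=\sum_{B\subseteq A\setminus i}\big(\bar w_i(B)-\beta(B)\big)\,\partial_ig(B),$$
where
$$\bar w_i(B)=\sum_{R:\,R\cap A=B}w_i(R),\qquad\beta(B)=\frac1a\binom{a-1}{|B|}^{-1}.$$

The weights $\bar w_i$ sum to $1$. Their support $E_i$ has at most $m_i(A)\le T$ elements.

The distribution $\beta$ gives mass $1/a$ to each size. Sizes within $a/10$ of either extreme have total mass at most $1/4$, and each remaining set has mass $2^{-\Omega(N)}$. For small $c_0$, it follows that $\beta(E_i)\le1/2$.

For fixed $i$, the variables $\partial_ig(B)$ are independent and have variance at least $1/4$. By Cauchy–Schwarz,
$$\mathbb E_g(\widehat\phi_i-\phi_i)^2\ge\frac14\sum_{B\in E_i}\big(\bar w_i(B)-\beta(B)\big)^2\ge\frac1{16\,m_i(A)}.$$
Summing over $i\in A$ and using Cauchy–Schwarz again,
$$\mathbb E_g\|\widehat\phi-\phi\|_2^2\ge\frac{a^2}{16M(A)}\ge\frac{N^2}{1152\,T}.$$

The error $X=\widehat\phi-\phi$ is an affine function of independent signs. Giving its constant term an independent sign does not change the law of $\|X\|_2$. Expanding the fourth power then gives $\mathbb E\|X\|_2^4\le3(\mathbb E\|X\|_2^2)^2$. By the Paley–Zygmund inequality, $\|X\|_2^2>N^2/(4608\,T)$ with probability at least $3/16$.

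Together with (4), this event has probability at least $1/8>0.1$ for every seed. The law of $U$ does not depend on the seed, so accuracy requires $T\ge N^2/(4608\,\varepsilon^2)$. ∎

**Beyond Linear Estimators.** A standard substitute for linearity is the *marginality* axiom of Young (1985). It requires $\psi_i(U)=\psi_i(V)$ whenever $\partial_iU=\partial_iV$, so that a point's payoff depends only on its own contributions. Lin and Dum together imply it. It also allows medians, truncation and other nonlinear processing, but these save at most a logarithm.

**Theorem 6.** *Consider an $\ell_2$-accurate estimator with budget $T$.*

*(a) Always, $T=\Omega(N/\varepsilon^2)$.*

*(b) If it satisfies marginality, then $T\log T=\Omega(N^2/\varepsilon^2)$.*

The proof is in Appendix A.2.

## 5 Sample Reuse with Exact Dummy Payoffs

We now drop linearity. Put $c_i=U(\{i\})$ and $c(S)=\sum_{i\in S}c_i$. If $i$ is a dummy, its payoff must be $c_i$. We say that $i$ is *cleared* once both ends of an $i$-edge with $\partial_iU(R)\ne c_i$ have been evaluated. A dummy is never cleared.

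Our estimator keeps a set $Z$ of possible dummies and tests them in groups. For $B\subseteq Z$, the procedure $\mathrm{Test}(S,B)$ checks whether
$$U(S)=U(S\setminus B)+c(S\cap B).$$
If the check fails, then $U-c$ takes different values at $S\setminus B$ and $S$. Binary search along a chain between these sets clears some $i\in B$ with $\lceil\log_2N\rceil$ evaluations, and we remove $i$ from $Z$. This search for relevant variables is familiar from junta learning and testing (Blum et al., 1995; Blais, 2009).

Clearing every non-dummy can take exponentially many evaluations. It is enough to clear points until $\phi$ is close to the set of permitted payoffs
$$H_Z=\Big\{y\in\mathbb R^N:\ y_i=c_i\text{ for all }i\in Z,\ \ \sum_iy_i=U(\mathcal I)\Big\}.$$

> **Algorithm 1: Sample reuse with Dum and Eff.**
>
> **Input:** utility $U$, target norm ($\ell_2$ or $\ell_\infty$), number of rounds $L$.
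>
> 1. Compute a baseline estimate $\widetilde\phi$ at the target accuracy. Evaluate all singletons and set $Z\leftarrow\mathcal I$.
> 2. Repeat $\mathrm{Test}(Z,Z)$ until the check passes.
> 3. For $\ell_\infty$ only, repeat $L$ times: draw $S\sim\nu$ and run $\mathrm{Test}(S,B)$ with $B=\{i\in Z:|\widetilde\phi_i-c_i|>2\eta\}$.
> 4. Repeat $L$ times: draw $S\sim\nu$ and run $\mathrm{Test}(S,Z)$.
> 5. Return a point of $H_Z$ nearest to $\widetilde\phi$ in the target norm.

**Theorem 7.** *Algorithm 1 satisfies Dum and Eff. With suitable parameters, it is $\ell_2$-accurate with budget $O(N/\varepsilon^2+N\log N)$ and pointwise accurate with budget $O(N\varepsilon^{-2}\log N)$.*

The proof is in Appendix A.3.

## 6 The Cost of Symmetry

A run *separates* $i$ and $j$ if it evaluates $R\cup i$ and $R\cup j$ for some $R\subseteq\mathcal I\setminus\{i,j\}$ and finds different utilities. A symmetric estimator has to separate every two points that it pays differently. Its cost therefore depends on how many pairs one evaluation can help to separate.

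A *certificate* for a Boolean function $F$ at $S$ is a set $C$ such that $F(S')=F(S)$ whenever $S'\cap C=S\cap C$. We say that $U$ has *width $s$* if, for each $k\ge1$, it agrees on sets of size $k$ with a Boolean function $F_k$ on $2^{\mathcal I}$ that has a certificate of size at most $s$ at every input.

**Lemma 8.** *If an estimator with budget $T$ satisfies Sym and $U$ has width $s$, then on every run at most $sT$ pairs of points receive different payoffs.*

*Proof.* Let $Q$ be the family of evaluated sets. Suppose that $i$ and $j$ are not separated, and let $\sigma$ be their transposition. Define
$$U'(S)=\begin{cases}U(S)&\text{if }S\in Q,\\ U(\sigma S)&\text{if }S\notin Q\text{ and }\sigma S\in Q,\\ 0&\text{otherwise.}\end{cases}$$
Then $U'\in\mathcal G$ is symmetric in $i$ and $j$, and it produces the same run. Hence $\widehat\phi_i(U)=\widehat\phi_j(U)$. It remains to count the separated pairs.

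For each nonempty $S\in Q$, fix a certificate $C(S)$ for $F_{|S|}$ of size at most $s$. Suppose that $R\cup i$ and $R\cup j$ have different utilities. Their certificates must share a coordinate on which the two sets differ, since otherwise one input would be consistent with both. That coordinate is $i$ or $j$, and we charge the pair to it.

Let $Q_i=\{S\setminus i:\emptyset\neq S\in Q,\ i\in C(S)\}$. A pair $\{i,j\}$ charged to $i$ gives a $j$-edge $(R,R\cup j)$ inside $Q_i$. Edges with distinct directions form a forest, because a cycle in the cube uses each direction an even number of times. So at most $|Q_i|$ pairs are charged to $i$. Finally, $\sum_i|Q_i|\le sT$. ∎

**Theorem 9.** *Consider an estimator with budget $T$ that satisfies Sym.*

*(a) If it is pointwise accurate, then $T=\Omega(N^{3/2}/\varepsilon+N/\varepsilon^2)$.*

*(b) If it is $\ell_2$-accurate, then $T=\Omega(N^{1.18})$.*

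*Proof of (a).* Let $K=\min\{\lfloor N/2\rfloor,\lfloor1/(5\eta)\rfloor\}$ and $a(k)=1+(k\bmod K)$. The utility $U(S)=\mathbb 1[a(|S|)\in S]$ has width $1$. By (1), for $i\le K<j$,
$$\phi_i-\phi_j=\frac{|\{1\le k<N:a(k)=i\}|}{N-1}\ge\frac1{2K}>2\eta.$$
An accurate run gives different payoffs to the two members of each of these $K(N-K)$ pairs. Lemma 8 yields $T=\Omega(N\min\{N,1/\eta\})$.

Theorem 6(a) gives $T=\Omega(1/\eta^2)$, which dominates $N/\eta$ when $1/\eta>N$. Hence $T=\Omega(N/\eta+1/\eta^2)$. ∎

Part (b) is proved in Appendix A.4.

**A Matching Estimator.** Evaluating the neighbors $S\triangle\{i\}$ of one random set $S$ tests many pairs at once, and soon separates points whose values are far apart. This alone is insufficient. Payoffs must be constant along every *chain* of unseparated pairs, and a long chain can join very different values.

We cut these chains at the points of a grid. Data points whose estimates lie close to the grid receive more tests. The few closest ones are handled by a deterministic rule.

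> **Algorithm 2: Sample reuse with Sym.**
>
> **Input:** utility $U$, accuracy $\eta$.
>
> 1. Put $\rho=\min\{\eta,\sqrt{\eta/N}\}$. Compute a baseline estimate $\widetilde\phi$ with target $\ell_\infty$-error $\rho$. Evaluate all singletons.
> 2. Take a grid of spacing $32\eta$ on the real line. Let $t_i$ be the distance from $\widetilde\phi_i$ to the grid, $w_i=\max\{t_i,8\rho\}$, and $Y=\{i:t_i\le16\rho\}$. Choose the offset so that $|Y|$ and $\sum_i1/w_i$ are at most three times their means under a uniform offset.
> 3. Draw independent sets $S_1,S_2,\dots$. Each uses a fresh uniform $p\in[0,1]$ and includes every point independently with probability $p$. For each $i$ and each $m\le\lceil32\ln N/w_i\rceil$, evaluate $S_m$ and $S_m\triangle\{i\}$.
> 4. While some $i,j\in Y$ are separated and a third point $k\in Y$ is separated from neither, use one evaluation to separate $k$ from one of them (Lemma 13).
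> 5. Form the connected components of the graph of unseparated pairs. Give each point the average of $\widetilde\phi$ over its component.
> 6. To obtain Dum in place of Eff, give the value $c_i$ to every point of a component that contains an uncleared point $i$.

**Theorem 10.** *There are pointwise accurate estimators that satisfy*

*(a) {Sym, Eff}, or {Sym, Dum}, with budget $O(N^{3/2}\varepsilon^{-1}\log^2N+N\varepsilon^{-2}\log N)$;*

*(b) {Sym, Dum, Eff}, with budget $O(N^2+N\varepsilon^{-2}\log^2N)$.*

The proof is in Appendix A.5.

**Symmetry with Linearity.** These estimators have to be nonlinear. The reason is the classical form of linear symmetric rules (see Ruiz et al., 1998).

**Theorem 11.** *Every $\ell_2$-accurate estimator that satisfies Lin and Sym has budget at least $2^{0.9N}$. Exact computation satisfies all four axioms with budget $2^N-1$.*

*Proof.* Only the lower bound needs proof. Fix a seed. Applying Sym to $e_S$ shows that $\widehat\phi(e_S)=a(S)\mathbf 1+b(S)z_S$ for $\emptyset\ne S\ne\mathcal I$. Applying it to $e_{R\cup i}+e_{R\cup j}$ gives $b(R\cup i)=b(R\cup j)$. Thus $b(S)$ depends only on $|S|$.

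If $b$ is nonzero at size $k$, then by (3) all $\binom Nk$ sets of that size are evaluated. So if $T<2^{0.9N}$, then $b$ vanishes at every size in $\mathcal M$. All points then receive the same payoff under $U(S)=\mathbb 1[1\in S,\ |S|\in\mathcal M]$. But (1) gives $\phi_1-\phi_2=\kappa\ge1/4$, so every run has error at least $1/8$. ∎

**Remark.** All of our lower bounds are worst-case statements over $\mathcal G$, and they do not rule out faster estimators for a particular learning algorithm. Algorithms 1 and 2 are not claimed to be unbiased.

## 7 Conclusion

We studied how many utility evaluations are needed for an SV estimate to obey the axioms that justify the SV. The quadratic cost of permutation sampling is necessary for linearity together with the dummy axiom. Giving up either one recovers the full benefit of sample reuse, up to a logarithm, while symmetry has its own polynomial price. For $\varepsilon\gg N^{-1/2}$, we have not determined the $\ell_2$ complexity of symmetry or the complexity of {Sym, Dum, Eff}.

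## A Proofs

In the upper bounds it suffices to obtain error $O(\varepsilon)$ or $O(\eta)$, since $\varepsilon$ can be rescaled by a constant.

### A.1 Proof for Lemma 2

Let $|S|=k$. The coefficient of $f(S)$ in $\phi_i(f)$ is $1/(k\binom Nk)$ if $i\in S$, and $-1/((N-k)\binom Nk)$ otherwise. This gives the first identity in (1).

By symmetry and a trace computation,
$$\mathbb E_k[z_S]=0,\qquad\mathbb E_k[z_Sz_S^\top]=\frac{N}{(N-1)k(N-k)}\,\Pi.$$
The second identity follows from $\mathbf 1_S=\frac kN\mathbf 1+\frac{k(N-k)}Nz_S$.

Cauchy–Schwarz, applied in each direction, gives $\|\mathbb E_k[fz_S]\|_2^2\le2\,\mathbb E_k[f^2]/(k(N-k))$. The normalizing constant $\sum_k(k(N-k))^{-1/2}$ is at most $\pi$, by comparison with the integral. Therefore
$$\|\phi(f)\|_2^2\le f(\mathcal I)^2+2\pi^2\,\mathbb E_q[f^2]\le40\,\mathbb E_\nu[f^2].$$

The baseline estimator is linear. It is efficient because each $z_S$ has sum zero. Each coordinate of $U(S)z_S/q_{|S|}$ has second moment at most $\pi^2$ and magnitude at most $\pi\sqrt N$. Chebyshev's inequality gives the $\ell_2$ bound. Bernstein's inequality and a union bound give $\ell_\infty$-error $\rho$ after $O((\rho^{-2}+\sqrt N/\rho)\log N)=O(\rho^{-2}\log N)$ evaluations. ∎

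### A.2 Proof for Theorem 6

We first show that, under marginality, the evaluated $i$-edges determine the payoff of $i$.

**Lemma 12.** *Fix the seed of an estimator that satisfies marginality. Let $W,V\in\mathcal G$ take values in $[1/3,2/3]$ on nonempty sets. Suppose $\partial_iW=\partial_iV$ on every $i$-edge whose two ends are evaluated in the run on $W$. Then $\widehat\phi_i(W)=\widehat\phi_i(V)$.*

*Proof.* The $i$-edges partition $2^{\mathcal I}$. Let $W'$ equal $W$ on all evaluated sets. On an $i$-edge with one evaluated end, choose the other value so that $\partial_iW'=\partial_iV$. On an $i$-edge with no evaluated end, let $W'=V$.

On the edge $(\emptyset,\{i\})$, this gives $W'=V$. On every other $i$-edge, $|\partial_iV|\le1/3$. Hence $W'\in\mathcal G$. The runs on $W$ and $W'$ coincide, and $\partial_iW'=\partial_iV$ everywhere, so marginality applies. ∎

**The Hard Instance.** We follow Assouad's method. Let $\theta$ be uniform on $\{\pm1\}^N$, and let $\tau=C_0\varepsilon/\sqrt N$ for a large constant $C_0$. For $S\neq\emptyset$, define
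$$U_\theta(S)=\frac12+\xi(S)+\frac1{24}\sin\big(\tau\langle\theta,\mathbf 1_S\rangle\big)\,\mathbb 1[|S|\in\mathcal M].$$
For $N/4\le|S|\le3N/4$, the $\xi(S)$ are independent with density $24\cos^2(12\pi x)$ on $[-1/24,1/24]$. For other sizes, $\xi(S)=0$.

The square root of this density is Lipschitz and compactly supported. So the Hellinger affinity between the density and its shift by $d$ is $1-O(d^2)$.

**Accuracy Recovers Most Signs.** We compute $\phi(U_\theta)$ term by term.

- The constant on nonempty sets contributes $\mathbf 1/(2N)$.
- By (1) and independence, $\mathbb E\|\phi(\xi)\|_2^2=2^{-\Omega(N)}$.
- If the sine is replaced by its argument, the last term contributes $\kappa\tau\Pi\theta/24$, by (1).
- We have $|\sin t-t|\le|t|^3/6$ and $\mathbb E\langle\theta,\mathbf 1_S\rangle^6\le15N^3$. By (2), the replacement has mean squared error $O((C_0\varepsilon)^6)$.

Also $\mathbb E\|\theta-\Pi\theta\|_2^2=1$. Hence $y=\frac{24}{\kappa\tau}\big(\phi(U_\theta)-\frac{\mathbf 1}{2N}\big)$ satisfies
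$$\mathbb E\|y-\theta\|_2^2=O\big((C_0\varepsilon)^4N+1+2^{-\Omega(N)}/\tau^2\big).$$

Let $\widehat\theta_i$ be the sign of $\widehat\phi_i-1/(2N)$. On an accurate run, the number of wrong signs is at most $2\|y-\theta\|_2^2+2\cdot96^2N/C_0^2$. Choose $C_0$ large and then $c_0$ small. Including inaccurate runs, the expected number of wrong signs is then at most $N/5$.

Let $\theta^i$ be $\theta$ with coordinate $i$ flipped. Let $d_i(\theta)$ be the total variation distance between the laws of $\widehat\theta_i$ under $U_\theta$ and under $U_{\theta^i}$. Since $\Pr[\widehat\theta_i\ne\theta_i]\ge(1-\mathbb E\,d_i(\theta))/2$, we obtain
$$\frac1N\sum_i\mathbb E\,d_i(\theta)\ge\frac35.\tag{5}$$

We use the following observation twice. Consider two adaptive experiments whose conditional answer laws agree, except at no more than $m$ steps along any transcript, where the noise density is shifted by $O(\tau)$. Backward induction shows that the affinity of their transcripts is at least $(1-O(\tau^2))^m$. Their total variation distance is therefore $O(\tau\sqrt m)$.

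**Part (a).** Flipping $\theta_i$ shifts each value by at most $\tau/12$, and only at sets that carry noise. Thus $d_i(\theta)=O(\tau\sqrt T)$, and (5) gives $T=\Omega(\tau^{-2})=\Omega(N/\varepsilon^2)$.

**Part (b).** Fix $\theta$ and $i$, and let $V=U_{\theta^i}$ with the same noise $\xi$. Answer the estimator's requests as follows.

- If $S\triangle\{i\}$ has not yet been evaluated, answer $U_\theta(S)$.
- Otherwise the request completes an $i$-edge. Answer $U_\theta(S\triangle\{i\})+V(S)-V(S\triangle\{i\})$.

An answer of the second kind equals $U_\theta(S)$ plus a shift of magnitude at most $\tau/12$. This shift does not depend on $\xi$. It vanishes unless $|S\cup i|\in\mathcal M$, in which case $S$ carries noise.

Let $W$ equal these answers on the evaluated sets and $U_\theta$ elsewhere. Then $W$ and $V$ satisfy the hypotheses of Lemma 12, so $\widehat\phi_i(W)=\widehat\phi_i(V)$. It follows that $d_i(\theta)$ is at most the distance between the modified transcript and the ordinary transcript on $U_\theta$.

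Let $m_i$ count the $i$-edges completed in a transcript. Consider a third experiment that applies the shift only at the first $m$ completions. It agrees with the modified experiment on transcripts with $m_i\le m$, and it is within $O(\tau\sqrt m)$ of the ordinary one. Therefore
$$d_i(\theta)\le\Pr_{U_\theta}[m_i>m]+O(\tau\sqrt m).$$
Take $m=\lfloor c/\tau^2\rfloor$, with $c>0$ small enough that the last term is at most $1/10$. By (5),
$$\mathbb E\sum_im_i\ge N(m+1)/2=\Omega(N^2/\varepsilon^2).$$
Any $n$ vertices of the cube span at most $\frac12n\log_2n$ edges (Hart, 1976). Applying this with $n=T+1$ finishes the proof. ∎

### A.3 Proof for Theorem 7

Each failed test removes a point from $Z$, so all failed tests together cost $O(N\log N)$ evaluations.

At the end of Step 2 we have $c(Z)=U(Z)\le1$. Since every $c_i\ge0$, the bound $c(Z)\le1$ persists as $Z$ shrinks. The set $H_Z$ is nonempty, because if $Z=\mathcal I$ then Step 2 verified $c(\mathcal I)=U(\mathcal I)$. Dummies never leave $Z$, so the output always satisfies Dum and Eff.

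For $B\subseteq Z$, let $r(B)$ be the probability that $\mathrm{Test}(S,B)$ fails for $S\sim\nu$. Define $U_B(S)=U(S\setminus B)+c(S\cap B)$. Then $|U-U_B|\le2$, and (2) gives
$$\|\phi(U)-\phi(U_B)\|_2^2\le160\,r(B).$$

Each $i\in B$ is a dummy of $U_B$ with value $c_i$. Moreover, if $r(Z)<1/2$, then the test passes at $S=\mathcal I$, so $\phi(U_Z)\in H_Z$. Hence
$$r(B)\ge\frac1{160}\sum_{i\in B}(\phi_i-c_i)^2,\qquad r(Z)\ge\min\Big\{\frac12,\ \frac{\operatorname{dist}_2(\phi,H_Z)^2}{160}\Big\}.\tag{6}$$

In either norm, the output has error at most $2\|\widetilde\phi-\phi\|+\operatorname{dist}(\phi,H_Z)$. The last term can only decrease as $Z$ shrinks. We condition on the success of the baseline estimate.

**The $\ell_2$ Norm.** While $\operatorname{dist}_2(\phi,H_Z)>\varepsilon$, each round of Step 4 removes a point with probability at least $\varepsilon^2/160$. The expected number of such rounds is at most $160N/\varepsilon^2$. By Markov's inequality, $L=O(N/\varepsilon^2)$ suffices with probability $0.99$.

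**The $\ell_\infty$ Norm.** In Step 3, every $i\in B$ has $|\phi_i-c_i|>\eta$. By (6), a round removes a point of $B$ with probability at least $\eta^2|B|/160$. The expected time to empty $B$ is at most
$$\sum_{b=1}^N\frac{160}{\eta^2b}=O(\eta^{-2}\log N).\tag{7}$$
Once $B$ is empty, $|\phi_i-c_i|\le3\eta$ for all $i\in Z$.

In Step 4, put $J=\mathcal I\setminus Z$ and $\Gamma=\sum_{i\in Z}(\phi_i-c_i)$. If $J=\emptyset$, then $\operatorname{dist}_\infty(\phi,H_Z)\le3\eta$ already. Otherwise, every point of $H_Z$ exceeds $\phi$ on $J$ by a total of $\Gamma$, and this total can be spread evenly. Thus
$$\operatorname{dist}_\infty(\phi,H_Z)\le\max\{3\eta,|\Gamma|/|J|\},\qquad\operatorname{dist}_2(\phi,H_Z)^2\ge\Gamma^2/|J|.$$

While the first distance exceeds $3\eta$, (6) gives $r(Z)\ge\eta^2|J|/160$. Each failure increases $|J|$ by one, so (7) again bounds the expected number of such rounds.

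By Markov's inequality, $L=O(\eta^{-2}\log N)$ suffices for each of Steps 3 and 4 with probability $0.99$. ∎

### A.4 Proof for Theorem 9(b)

We construct a utility of small width for which an accurate output must pay $\Omega(N^2)$ pairs differently. The construction uses the amplification of Valiant (1984). O'Donnell and Servedio (2007) used AND–OR trees in a related way, to obtain large total influence with small certificates.

**Amplification.** Let $F$ be the $h$-fold composition of $(x_1\wedge x_2)\vee(x_3\wedge x_4)$. It has a certificate of size $2^h$ at every input. If its leaves are independent bits of mean $p$, then its output has mean $G^h(p)$. Here $G(p)=1-(1-p^2)^2$, and $G^h$ is the $h$-th iterate.

The map $G$ is increasing, and $G(p)-p=p(1-p)(p^2+p-1)$. So $G$ moves points away from its fixed point $p_*=(\sqrt5-1)/2$. Its derivative there is $\lambda=6-2\sqrt5>1.5278$.

We claim that, for some constant $t_0>0$,
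$$|G^h(p)-p_*|\ge\min\{t_0,\ \lambda^h|p-p_*|/2\}.\tag{8}$$
Put $u_m=|G^m(p)-p_*|$. This sequence is nondecreasing, and $u_{m+1}\ge\lambda u_m(1-Cu_m)$ for a constant $C$. Take $t_0=1/(10C)$.

If $u_h<t_0$, then $u_{m+1}\ge\frac54u_m$ for all $m<h$, so $\sum_{m<h}u_m\le4t_0$. Hence
$$u_h\ge\lambda^hu_0\prod_{m<h}(1-Cu_m)\ge\lambda^hu_0/2.$$
This proves (8).

**The Utility Function.** Let $h$ be the smallest integer with $\lambda^h\ge\sqrt N$. Then $2^h=O(N^{0.82})$. Let $A,A'$ be disjoint sets of size $n=\lfloor N/2\rfloor$, and put $v=\mathbf 1_A-\mathbf 1_{A'}$ and $D(S)=\langle v,\mathbf 1_S\rangle$.

Label each leaf independently with one of the following functions of $S$.

- With probability $1/4$, use $\mathbb 1[i\in S]$ for a uniform $i\in A$.
- With probability $1/4$, use $\mathbb 1[i\notin S]$ for a uniform $i\in A'$.
- With probability $p_*-1/4$, use the constant $1$.
- Otherwise, use the constant $0$.

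For $S\neq\emptyset$, let $U(S)$ be the output of the labeled formula. Every labeling gives a utility of width $2^h$.

For fixed $S$, the leaves are independent with mean $p(S)=p_*+D(S)/(4n)$. Since $\mathbb E_k[D]=0$, (1) gives
$$\mathbb E\langle v,\phi(U)\rangle=\sum_{k=1}^{N-1}\frac N{k(N-k)}\,\mathbb E_k\big[D(S)\,\big(G^h(p(S))-p_*\big)\big].$$
The quantity inside each expectation is nonnegative.

For $k\in\mathcal M$, we have $\mathbb E_k[D^2]=\frac{2nk(N-k)}{N(N-1)}\ge N/5$. We also have $\mathbb E_k[D^4]\le3N^2$, because a convex function of a sample sum has no larger mean without replacement than with replacement (Hoeffding, 1963). By Paley–Zygmund, $|D|=\Omega(\sqrt N)$ with constant probability.

Now (8) gives $\mathbb E\langle v,\phi(U)\rangle\ge c\sqrt N$ for a constant $c>0$. Fix a labeling that attains this bound.

**Counting Unequal Payoffs.** For $\varepsilon\le\min\{c/2,1\}$, an accurate output satisfies $\langle v,\widehat\phi\rangle\ge c\sqrt N/2$. By (2), it also satisfies $\|\widehat\phi\|_2\le8$.

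Let $b$ be its most frequent entry, occurring $N-m$ times. If $m\le N/2$, then $|b|\sqrt m\le\|\widehat\phi\|_2$, and
$$\langle v,\widehat\phi\rangle=\langle v,\widehat\phi-b\mathbf 1\rangle\le\sqrt m\,\big(\|\widehat\phi\|_2+|b|\sqrt m\big)\le16\sqrt m.$$
So $m=\Omega(N)$ in every case. At least $Nm/2$ pairs receive different payoffs, and Lemma 8 gives $T=\Omega(N^2/2^h)=\Omega(N^{1.18})$. ∎

### A.5 Proof for Theorem 10

All singletons are evaluated, so $c_i=c_j$ whenever $i$ and $j$ are unseparated.

**Lemma 13.** *Let $i,j,k$ be distinct.*

*(a) If $i$ and $j$ are separated, one evaluation separates $k$ from at least one of them.*

*(b) If $i$ is cleared and $c_i=c_j$, one evaluation either separates $j$ from $i$ or clears $j$.*

*Proof.* (a) Let $U(R\cup i)\ne U(R\cup j)$ be the evaluated pair. Evaluate $R\cup k$ if $k\notin R$, and $(R\setminus k)\cup\{i,j\}$ otherwise. The new set is obtained from one of the old sets by exchanging $k$ with $i$, and from the other by exchanging $k$ with $j$. Its utility differs from at least one of theirs.

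(b) Let $(R,R\cup i)$ be the edge that cleared $i$. Exchanging $i$ and $j$ maps it to a $j$-edge and fixes one of its ends. Evaluate the image of the other end. If the exchange changes the utility, the pair is separated. Otherwise the $j$-edge has marginal contribution $\partial_iU(R)\ne c_j$. ∎

**Detection Probabilities.** Write the formula for Shapley differences (Wang and Jia, 2023, Lemma 2) as a Beta integral:
$$\phi_i-\phi_j=\int_0^1\mathbb E\,[U(R\cup i)-U(R\cup j)]\,dp,$$
where $R$ includes each point other than $i$ and $j$ independently with probability $p$.

Draw $S$ as in Step 3 of Algorithm 2. Given $p$, the set $S$ contains both or neither of $i,j$ with probability at least $1/2$, independently of $R=S\setminus\{i,j\}$. In that case $S\triangle\{i\}$ and $S\triangle\{j\}$ are the two sets $R\cup i$ and $R\cup j$. Since $U$ takes values in $[0,1]$, these evaluations separate $i$ and $j$ with probability at least $|\phi_i-\phi_j|/2$.

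Similarly, $\partial_iU(S\setminus i)$ has mean $\phi_i$ and lies within $2$ of $c_i$. So evaluating $S$ and $S\triangle\{i\}$ clears $i$ with probability at least $|\phi_i-c_i|/2$.

**Part (a): Axioms.** Symmetric points are never separated, so they share a component and receive equal payoffs. Averaging preserves the efficiency of $\widetilde\phi$. Step 6 is well defined because $c_i$ is constant on each component. It gives every dummy its required payoff.

**Part (a): Budget.** Step 1 costs $O((\eta^{-2}+N/\eta)\log N)$.

Under a uniform offset, $t_i$ is uniform on $[0,16\eta]$. Therefore
$$\mathbb E|Y|=\frac{N\rho}\eta,\qquad\mathbb E\frac1{w_i}=\frac{1+\ln(2\eta/\rho)}{16\eta}=O\Big(\frac{\log N}\eta\Big).$$
By Markov's inequality, the offset required in Step 2 exists. Step 3 then costs $O(N\eta^{-1}\log^2N)$.

Each evaluation in Step 4 separates a new pair in $Y$. That step costs at most $|Y|^2\le9N^2\rho^2/\eta^2\le9N/\eta$. Substituting $\eta=\varepsilon/\sqrt N$ gives the stated budget.

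**Part (a): Accuracy.** Condition on $\|\widetilde\phi-\phi\|_\infty\le\rho$, and write $w_{ij}=\max\{w_i,w_j\}$.

A pair $i,j$ is tested on at least $32\ln N/w_{ij}$ sets. If $|\phi_i-\phi_j|>w_{ij}/4$, it remains unseparated with probability at most $N^{-4}$. Likewise, a point with $|\phi_i-c_i|>w_i/4$ remains uncleared with probability at most $N^{-4}$.

By a union bound, with probability $1-O(N^{-2})$ every uncleared point has $|\phi_i-c_i|\le4\eta$, and every unseparated pair satisfies
$$|\widetilde\phi_i-\widetilde\phi_j|\le w_{ij}/4+2\rho\le w_{ij}/2.\tag{9}$$

We claim that, for each grid point $g$, no component contains both an estimate below $g-8\rho$ and an estimate above $g+8\rho$. Suppose otherwise. Then there is a path of unseparated pairs from some $i$ with $\widetilde\phi_i<g-8\rho$ to some $j$ with $\widetilde\phi_j>g+8\rho$, whose interior points all have estimates within $8\rho$ of $g$.

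The endpoints satisfy $|\widetilde\phi_i-\widetilde\phi_j|\ge w_{ij}$. By (9) they are separated, so the path has an interior point.

Let $k$ be the interior point adjacent to $i$, so that $t_k\le8\rho$. If $t_i>16\rho$, then $w_{ik}=t_i$, and (9) gives $t_i-t_k\le t_i/2$, which is impossible. Hence $i\in Y$, and likewise $j\in Y$.

The whole path therefore lies in $Y$. After Step 4, being unseparated is transitive on $Y$, so $i$ and $j$ are unseparated. This contradiction proves the claim.

The estimates in each component thus lie in an interval of length at most $32\eta+16\rho\le48\eta$. The error is at most $49\eta$ after Step 5, and at most $54\eta$ after Step 6.

**Part (b).** Run the $\ell_\infty$ version of Algorithm 1. With probability at least $0.97$, its output $y\in H_Z$ satisfies $\|y-\phi\|_\infty=O(\eta)$.

Next, draw $\lceil8\ln N/\eta\rceil$ sets as in Step 3 of Algorithm 2, and evaluate all their neighbors. With probability $1-O(N^{-2})$, this separates every pair with $|\phi_i-\phi_j|>\eta$.

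Now apply both parts of Lemma 13 to all of $\mathcal I$, for as long as they are guaranteed to separate a new pair or clear a new point. This takes at most $N^2$ evaluations. At the end, being unseparated is an equivalence relation, and each class is either entirely cleared or entirely uncleared.

Output the average of $y$ over each class. The output satisfies Sym and Eff. An uncleared class lies in $Z$, where $y_i=c_i$, and $c_i$ is constant on the class. So the output also satisfies Dum.

On the two events above, $\phi$ varies by at most $\eta$ within each class, so the error is $O(\eta)$. The budget is
$$O\big(N^2+N\eta^{-1}\log N+\eta^{-2}\log N\big)=O\big(N^2+N\varepsilon^{-2}\log^2N\big).\qquad∎$$
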